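# Efficiency analysis of cloned pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal right eigenvector of a simple perturbed pairwise comparison matrix is known to be efficient (Pareto optimal). Up to scaling, such a matrix is a $3\times3$ matrix in which one alternative has been cloned. We ask which matrices keep an efficient eigenvector when their alternatives are cloned or deleted. It is shown that every matrix with an inefficient eigenvector contains a *wheel*, a cycle of triads around a common alternative that all err in the same direction. A necessary and sufficient condition is given for efficiency to survive all clonings and deletions. If every inconsistent triad errs by a factor of at least 2, the condition is the absence of wheels, and it can be tested in cubic time. If 2 is replaced by any smaller constant, the test is coNP-complete. Efficiency under cloning alone is equivalent to the efficiency of the cone of the columns, and deciding it is coNP-complete as well.

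## 1 Introduction

A pairwise comparison matrix (PCM) is a positive square matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. Its indices are called alternatives, and $\mathbf A[T]$ denotes its principal submatrix on a set $T$. Write
$$\tau_{kij}=a_{ki}a_{ij}a_{jk}.$$
Three distinct alternatives $k,i,j$ form a *triad*, which is consistent if its product $\tau_{kij}$ equals 1. The matrix is consistent if all its triads are. The eigenvector method [16] takes the principal right eigenvector of $\mathbf A$ as the weight vector. Inequalities between vectors or matrices are meant entrywise.

**Definition 1.** A positive vector $\mathbf w$ is *efficient* for $\mathbf A$ if there is no positive $\mathbf w'$ such that $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, with strict inequality for some $i,j$.

Let $G(\mathbf A,\mathbf w)$ be the digraph with an arc $i\to j$, $i\neq j$, whenever $w_i\ge a_{ij}w_j$.

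**Theorem 1** (Blanquero, Carrizosa and Conde [4, Corollary 10]). *The vector $\mathbf w$ is efficient if and only if $G(\mathbf A,\mathbf w)$ is strongly connected.*

Thus $\mathbf w$ is inefficient exactly when the alternatives can be partitioned into nonempty sets $S,T$ with
$$w_k<a_{ki}w_i\qquad\text{for all }k\in S,\ i\in T.\tag{1}$$
Such a partition $(S,T)$ is called *separating*.

The eigenvector can be inefficient [4], even for nearly consistent matrices [5]. Ábele-Nagy and Bozóki [1] proved it efficient for *simple perturbed* PCMs, which become consistent after changing one entry and its reciprocal. Their result was extended to two perturbed entries [2], to a perturbed row and column [11], to certain perturbed blocks [9], and to three perturbed entries under restrictions on their values [7, 8]. See [6] for a recent survey.

The closest work is that of Furtado and Johnson on the cone generated by the columns, which contains the eigenvector. All vectors of this cone are efficient if the digraphs of the columns share a Hamiltonian cycle [10, Corollary 10], or if only one row and column are perturbed [13]. In [12] they gave a necessary condition for the efficiency of the cone, and a full characterization when at most three entries are perturbed, all within a $4\times4$ principal submatrix.

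We start from another reading of [1]. After rescaling the alternatives, a simple perturbed PCM has $a_{12}=\delta$, $a_{21}=1/\delta$, and all other entries equal to 1. Alternatives $3,\dots,n$ are then copies of one another. The theorem of [1] therefore says that the eigenvector of a $3\times3$ PCM stays efficient however many times an alternative is copied. The effect of copies on rankings has been debated since Belton and Gear [3], but their effect on efficiency does not seem to have been studied in general.

**Question 1.** Which PCMs keep an efficient principal right eigenvector when their alternatives are cloned, or cloned and deleted?

Section 2 reduces the question to linear inequalities. Section 3 answers it for cloning and deletion, and gives a sufficient condition for efficiency that puts no restriction on the number or position of the perturbed entries. Section 4 determines the complexity of both versions.

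## 2 Cloned pairwise comparison matrices

Let $m_1,\dots,m_n$ be positive integers. *Cloning* replaces each alternative $i$ by $m_i$ copies, and compares a copy of $i$ with a copy of $j$ by $a_{ij}$.

**Definition 2.** A PCM is *clone-stable* if every matrix obtained from it by cloning has an efficient principal right eigenvector. It is *strongly stable* if all its principal submatrices are clone-stable.

Strong stability means that efficiency survives any sequence of clonings and deletions, including the empty one.

**Lemma 1.** *$\mathbf A$ is clone-stable if and only if $\mathbf{Ay}$ is efficient for every nonzero $\mathbf y\ge\mathbf 0$. It suffices to consider $\mathbf y>\mathbf 0$.*

*Proof.* The second claim holds because the inequalities (1) are strict.

Let $\mathbf w$ be the principal right eigenvector of $\mathbf A\,\mathrm{diag}(\mathbf m)$, with eigenvalue $\lambda$. Giving weight $w_i$ to every copy of $i$ yields the principal right eigenvector of the cloned matrix. In its digraph, copies of the same alternative are joined in both directions, and contracting them gives $G(\mathbf A,\mathbf w)$. So it is efficient exactly when $\mathbf w$ is efficient for $\mathbf A$. Since $\mathbf w=\mathbf{Ay}$ with $y_j=m_jw_j/\lambda$, the condition is sufficient.

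Conversely, let $\mathbf w=\mathbf{Ay}$ be inefficient with $\mathbf y>\mathbf 0$, and put $d_j=y_j/w_j$. Then $\mathbf A\,\mathrm{diag}(\mathbf d)\mathbf w=\mathbf w$. The principal eigenvector of a positive matrix depends continuously on the matrix, so it stays inefficient for $\mathbf A$ when $\mathbf d$ is replaced by a nearby rational vector. Clearing denominators gives the required $\mathbf m$. ∎

The case of a single cloned alternative is related to [12, Lemma 10].

**Definition 3.** For an alternative $k$, let $D_k$ be the digraph on the other alternatives with an arc $i\to j$ whenever $\tau_{kij}>1$. A *wheel* consists of an alternative $k$, its *hub*, and a directed cycle of $D_k$, its *rim*. A PCM with no wheel is *wheel-free*.

Since $\tau_{kji}=1/\tau_{kij}$, a rim has length at least 3. The inefficient matrices of Bozóki [5] are wheels in which all triads along the rim have the same product.

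**Definition 4.** An *obstruction* $(k,T,\mathbf x)$ consists of an alternative $k$, a nonempty set $T\not\ni k$ and positive numbers $x_j$, $j\in T$, such that
$$\sum_{j\in T}(\tau_{kij}-1)\,x_j>0\qquad\text{for all }i\in T.\tag{2}$$
We call $k$ its hub, and write $\mathbf H_k[T]=[\tau_{kij}-1]_{i,j\in T}$.

Let $\mathbf B=\mathbf A[T\cup\{k\}]$. The Schur complement of $a_{kk}=1$ in $\mathbf B$ has entries $a_{ij}-a_{ik}a_{kj}=a_{ik}(\tau_{kij}-1)a_{kj}$. With $\Delta=\mathrm{diag}(a_{ik})_{i\in T}$, we get
$$\det\mathbf B=\det\mathbf H_k[T],\qquad \mathbf B^{-1}[T]=\Delta\,\mathbf H_k[T]^{-1}\Delta^{-1},\tag{3}$$
the latter when the determinant is nonzero.

## 3 Efficiency of the principal right eigenvector under cloning and deletion

The first lemma is essentially [12, Theorem 12].

**Lemma 2.** *If $(k,T,\mathbf x)$ is an obstruction, then $\mathbf A[T\cup\{k\}]$ is not clone-stable.*

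*Proof.* Put $y_k=0$, $y_j=x_j/a_{kj}$ for $j\in T$, and $\mathbf w=\mathbf A[T\cup\{k\}]\mathbf y$. For $i\in T$, the difference $a_{ki}w_i-w_k$ is the sum in (2). Hence $(\{k\},T)$ is separating, and Lemma 1 applies. ∎

The key step is a converse: in any separating partition, a single alternative of $S$ already serves as a hub.

**Lemma 3.** *Let $\mathbf y>\mathbf 0$, and let $(S,T)$ be a separating partition for $\mathbf w=\mathbf{Ay}$. Then there is an obstruction $(k,T,\mathbf x)$ with $k\in S$.*

*Proof.* Replace $a_{ij}$ by $a_{ij}w_j/w_i$ and $y_j$ by $y_j/w_j$. This preserves all triad products, so we may assume that $\mathbf{Ay}=\mathbf 1$ and $a_{ki}>1$ for all $k\in S$, $i\in T$.

Let $\sigma=\sum_{l\in S}y_l$. Since $a_{kl}+a_{lk}\ge2$,
$$\sum_{k\in S}y_k\sum_{l\in S}a_{kl}y_l\ge\sigma^2 .$$
Hence some $k\in S$ satisfies $\sum_{l\in S}a_{kl}y_l\ge\sigma$. On the other hand, every $i\in T$ satisfies $\sum_{l\in S}a_{il}y_l<\sigma$. Rows $k$ and $i$ of $\mathbf{Ay}=\mathbf 1$ now give
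$$\sum_{j\in T}a_{kj}y_j\le1-\sigma<\sum_{j\in T}a_{ij}y_j<a_{ki}\sum_{j\in T}a_{ij}y_j .$$
This is (2) with $x_j=a_{kj}y_j$. ∎

**Lemma 4.** *If $(k,T,\mathbf x)$ is an obstruction, then $T$ contains the rim of a wheel with hub $k$, and $\mathbf A[T]$ is inconsistent.*

*Proof.* By (2), every $i\in T$ has an out-neighbour in $T$ in the digraph $D_k$. So $T$ contains a directed cycle. Along this cycle the product of the $a_{ij}$ equals the product of the $\tau_{kij}$, which exceeds 1. ∎

**Lemma 5.** *If a wheel with hub $k$ has a rim $T$ of length 3, then $(k,T,\mathbf x)$ is an obstruction for some $\mathbf x$.*

*Proof.* Let the rim be $1\to2\to3\to1$, and put $\alpha=\tau_{k12}-1$, $\beta=\tau_{k23}-1$, $\gamma=\tau_{k31}-1$. Then $\tau_{k21}-1=-\alpha/(1+\alpha)>-\alpha$, and similarly for $\beta$ and $\gamma$. With $\mathbf x=(\beta,\gamma,\alpha)^\top$,
$$\mathbf H_k[T]\,\mathbf x>\begin{pmatrix}0&\alpha&-\gamma\\-\alpha&0&\beta\\ \gamma&-\beta&0\end{pmatrix}\mathbf x=\mathbf 0 .\qquad∎$$

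The next two theorems answer Question 1 for cloning and deletion.

**Theorem 2.** *The following are equivalent for a PCM $\mathbf A$.*

1. *$\mathbf A$ is strongly stable.*
2. *$\mathbf A$ has no obstruction.*
3. *No principal submatrix of $\mathbf A$ of size at least 2 has an inverse that becomes nonnegative when one row and the corresponding column are removed.*

*Proof.* An obstruction of a principal submatrix is an obstruction of $\mathbf A$. So Lemmas 1–3 give the equivalence of 1 and 2. The rest is a standard argument on minimally semipositive matrices (cf. [14]), which we include.

By (3), statement 3 fails exactly when some $\mathbf H=\mathbf H_k[T]$ has a nonnegative inverse. In that case $\mathbf x=\mathbf H^{-1}\mathbf 1$ is positive and gives an obstruction.

Conversely, take an obstruction $(k,T,\mathbf x)$ with $T$ minimal, and let $\mathbf H=\mathbf H_k[T]$. Suppose that $\mathbf{Hu}\ge\mathbf 0$ and $\mathbf u$ has a negative coordinate. Let $s>0$ be the least number for which $\mathbf x'=\mathbf x+s\mathbf u$ has a zero coordinate. Then $\mathbf x'\ge\mathbf 0$ and $\mathbf{Hx}'>\mathbf 0$, so the support of $\mathbf x'$ carries a smaller obstruction, a contradiction. Thus $\mathbf{Hu}\ge\mathbf 0$ implies $\mathbf u\ge\mathbf 0$. It follows that $\mathbf H$ is invertible and $\mathbf H^{-1}\ge\mathbf 0$. ∎

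**Theorem 3.** *Every wheel-free PCM is strongly stable. In particular, its principal right eigenvector is efficient. Conversely, a strongly stable PCM is wheel-free if*

*(a) it has no consistent triad, or*

*(b) every inconsistent triad has product at least $2$ or at most $1/2$.*

*In general, $\mathbf A$ is wheel-free if and only if $[a_{ij}^{\nu}]$ is strongly stable for every $\nu>0$.*

*Proof.* The first claim follows from Lemma 4 and Theorem 2.

Suppose that $D_k$ has a directed cycle, and let $T$ be a shortest one. It has no chord, so $\tau_{kij}=1$ for nonconsecutive $i,j\in T$. In case (a), $T$ therefore has length 3, and Lemma 5 gives an obstruction. In case (b), each row of $\mathbf H_k[T]$ has exactly two nonzero entries, one at least $1$ and one greater than $-1$. So $(k,T,\mathbf 1)$ is an obstruction.

Finally, all the matrices $[a_{ij}^\nu]$ have the same wheels, and (b) holds for large $\nu$. ∎

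Wheel-freeness is tested in $O(n^3)$ operations by checking $D_1,\dots,D_n$ for cycles.

**Remark 1.** Theorem 3 recovers several earlier results without computing an eigenvector.

- A $3\times3$ PCM is too small to contain a wheel. This gives [1].
- Suppose that deleting alternative $n$ leaves a consistent matrix, as in [11, 13]. A rim is inconsistent, so $n$ is not a hub. For $k\ne n$, every arc of $D_k$ meets $n$, so $D_k$ is acyclic.
- Suppose that two disjoint pairs are perturbed, which is the remaining case of [2]. If $k$ is in neither pair, $D_k$ has two arcs. Otherwise the partner of $k$ is a source or a sink of $D_k$, and only one arc avoids it.
- Suppose that $\tau_{ijl}\ge1$ for all $i<j<l$. Then the arcs of $D_k$ follow the order $k+1,\dots,n,1,\dots,k-1$, so there is no wheel. This includes the constant perturbed blocks of [9].

**Corollary 1.** *A $4\times4$ PCM is clone-stable if and only if its determinant is nonpositive. A PCM with no consistent triad is strongly stable if and only if all its $4\times4$ principal minors are negative.*

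*Proof.* For a $4\times4$ PCM, expanding (3) with $k=4$ and using $\tau_{412}\tau_{423}\tau_{431}\tau_{132}=1$ gives
$$\det\mathbf A=-(\tau_{412}-1)(\tau_{423}-1)(\tau_{431}-1)(\tau_{132}-1).$$
This is positive exactly when three of the four products lie strictly on the same side of 1, since the fourth then lies strictly on the other side. Any three of these triads share an alternative $k$. They lie strictly on the same side of 1 exactly when $D_k$ is a directed triangle. So $\det\mathbf A>0$ if and only if $\mathbf A$ has a wheel, and the first claim follows from Lemmas 2 and 5 and Theorem 3.

If there is no consistent triad, the $4\times4$ principal minors are nonzero and every shortest rim has length 3. The second claim then follows from Theorem 3. ∎

In view of Lemma 1, the first claim is a determinantal form of [12, Theorem 17].

## 4 The complexity of stability

In this section all entries are rational. Both kinds of stability are in coNP. Indeed, a failure is certified by a pair $(k,T)$ or a partition $(S,T)$, together with a solution of the corresponding system of linear inequalities.

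### 4.1 Cloning and deletion

Let $\Gamma$ be a bipartite digraph with classes $P$ and $Q$, with no 2-cycles and with an isolated vertex $0\in P$. For $p,q>1$, define a PCM $\mathbf A_\Gamma$ on its vertices as follows. Put $a_{uv}=p$ on the arcs from $P$ to $Q$, and $a_{uv}=q$ on the arcs from $Q$ to $P$. Put the reciprocals in the transposed positions and 1 elsewhere.

Two alternatives of any triad lie in the same class. Hence every triad product is one of $1,p,q,pq$ or their reciprocals.

**Lemma 6.** *If $\mathbf A_\Gamma$ has an obstruction, then it has one with hub $0$.*

*Proof.* Let $(k,T,\mathbf x)$ be an obstruction. Suppose that $k\to j$ is an arc of $\Gamma$, and let $\rho=a_{kj}$. For any $i$, one of $a_{ki}$ and $a_{ij}$ equals 1 and the other is at most $\rho$. So $\tau_{kij}=a_{ki}a_{ij}/\rho\le1$ for all $i$. In the same way, if $i\to k$ is an arc, then $\tau_{kij}\le1$ for all $j$.

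Therefore $T$ contains no in-neighbour of $k$. The out-neighbours of $k$ contribute only nonpositive terms to (2), so removing them from $T$ leaves a nonempty set on which (2) still holds. On this set $\tau_{kij}=a_{ij}$. It does not contain $0$, whose row in (2) would vanish. As $\tau_{0ij}=a_{ij}$, we have an obstruction with hub $0$. ∎

**Theorem 4.** *Fix a rational $\theta>1$, and consider the PCMs in which every inconsistent triad has product at least $\theta$ or at most $1/\theta$. For these matrices, strong stability can be decided in $O(n^3)$ operations if $\theta\ge2$, and is coNP-complete if $\theta<2$.*

*Proof.* The case $\theta\ge2$ is Theorem 3(b). For $\theta<2$, fix an integer $q\ge2$ with $p:=2-1/q\ge\theta$. Then every $\mathbf A_\Gamma$ belongs to the class considered.

Call the elements of $P$ *nodes* and those of $Q$ *links*. The in-neighbours of a link are its *tails*, and its out-neighbours are its *heads*. Given $(T,\mathbf x)$, let $x^+(v)$ and $x^-(v)$ be the sums of $\mathbf x$ over the out-neighbours and in-neighbours of $v$ in $T$. We have $p-1=1-1/q$ and $1-1/p=(q-1)/(2q-1)$. So for hub $0$, condition (2) reads
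$$x^+(v)>x^-(v)\ \text{ for nodes }v\in T,\qquad(2q-1)\,x^+(e)>x^-(e)\ \text{ for links }e\in T.\tag{4}$$

We reduce from satisfiability. Take a formula with $r$ variables and $m$ nonempty clauses. The nodes are $0$, $b_0,\dots,b_{r+m}$, $d_1$, $d_2$, and one node $u_\ell$ for each of the $2r$ literals $\ell$. Writing a link as "tails $\Rightarrow$ heads", the links are:

- $b_{i-1}\Rightarrow u_\ell$ and $u_\ell\Rightarrow b_i$, for both literals $\ell$ of the $i$th variable;
- $e_{j\ell}:\ b_{r+j-1}\Rightarrow\{b_{r+j},\,u_{\neg\ell}\}$, for each literal $\ell$ of the $j$th clause;
- $b_{r+m}\Rightarrow d_1$, $\ b_{r+m}\Rightarrow d_2$, and $z:\{d_1,d_2\}\Rightarrow b_0$.

By Theorem 2 and Lemma 6, it suffices to show that (4) has a solution $(T,\mathbf x)$ exactly when the formula is satisfiable.

*Suppose that there is a satisfying assignment.* Let $T$ consist of

- all the $b_i$, the nodes $d_1,d_2$, and the last three links;
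- the node $u_\ell$ and its two links from the first item, for each true literal $\ell$;
- one link $e_{j\ell}$ with $\ell$ true, for each clause $j$.

The head $u_{\neg\ell}$ of a chosen $e_{j\ell}$ is not in $T$. So $T$ induces a path from $b_0$ to $b_{r+m}$, which splits through $d_1$ and $d_2$ and returns to $b_0$ through $z$. Give every node the value 1. Give the links of the path strictly increasing values in the interval $(3,4)$, the links into $d_1$ and $d_2$ the value 2, and $z$ the value 3. Then (4) holds, because $2q-1\ge3$.

*Suppose that the formula is unsatisfiable and that $(T,\mathbf x)$ solves (4).* Every vertex of $T$ has an out-neighbour in $T$. Replacing $T$ by a terminal strong component of $\Gamma[T]$ preserves each $x^+$ and does not increase any $x^-$. We may thus assume that $\Gamma[T]$ is strongly connected. Summing (4) over a nonempty set $W$ of nodes of $T$ shows that
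$$\text{some link of }T\text{ has more tails than heads in }W.\tag{5}$$

First let $W$ consist of all nodes of $T$. Every link of $T$ has a head in $T$, and only $z$ has two tails. Hence $z\in T$, and so $b_0\in T$.

Arrange the nodes other than $0$ in levels: $b_0$, the literal nodes of the first variable, $b_1$, the literal nodes of the second variable, and so on up to $b_r$; then $b_{r+1},\dots,b_{r+m}$; and finally $\{d_1,d_2\}$. No link leads up by more than one level, so a path from $b_0$ to $z$ within $T$ meets every level. For each variable, we can therefore choose a literal $\ell$ with $u_\ell\in T$ and make it true. Some clause $j$ is false under this assignment, which means that $u_{\neg\ell}\in T$ for all its literals $\ell$.

Now let $W$ consist of the nodes of $T$ up to and including the level of $b_{r+j-1}$. A link of $T$ with a tail in $W$ is not $z$, so it has only one tail. If this tail is below $b_{r+j-1}$, the link has a head in $T$, and that head lies in $W$. Otherwise the link is some $e_{j\ell}$, and its head $u_{\neg\ell}$ lies in $W$. This contradicts (5). ∎

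**Remark 2.** The constant 2 in Theorem 3(b) cannot be lowered, regardless of complexity assumptions. Let $\Gamma$ be a directed 4-cycle together with the vertex $0$, and let $p=2-1/q$. Then $\mathbf A_\Gamma$ has a wheel. It is strongly stable nevertheless, because (4) would require each of the two links to have a larger value than the other.

### 4.2 Cloning alone

**Theorem 5.** *It is coNP-complete to decide whether a PCM is clone-stable. Equivalently, it is coNP-complete to decide whether every nonzero vector in the cone generated by its columns is efficient.*

*Proof.* We reduce from the chromatic sum problem, which is NP-complete by Kubicka and Schwenk [15]. With the colours shifted to start from 0, it reads as follows. Given a graph $(C,E)$ with $E\ne\emptyset$ and a positive integer $r$, is there a proper colouring $\varphi:C\to\{0,1,2,\dots\}$ with $\sum_c\varphi(c)\le r$?

Put
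$$\delta=\frac1{r+1},\qquad\varepsilon=\frac1{5r(r+1)},\qquad M=\frac5\varepsilon ,$$
so that $1/r=\delta+5\varepsilon$. Write every edge as an ordered pair $e=(u,v)$. Let $a_{eu}=3$, $a_{ev}=1$, and $a_{ec}=2$ for the other $c\in C$.

The alternatives are the vertices, the edges, and five further elements $s,t,f,g,h$. The PCM $\mathbf A$ is given by the following table, where $c$ stands for any vertex and $e$ for any edge.
$$\begin{array}{c|ccccccc}
 & s&t&f&g&h&c&e\\\hline
s&1&3&M&M&1&2+\delta&1\\
t&1/3&1&1&1&1/M&2-\delta&1\\
f&1/M&1&1&1&1&1&1\\
g&1/M&1&1&1&1&M&1\\
h&1&M&1&1&1&1/M&1\\
c&\frac1{2+\delta}&\frac1{2-\delta}&1&1/M&M&1&1/a_{ec}\\
e&1&1&1&1&1&a_{ec}&1
\end{array}$$
We show that the colouring exists if and only if $\mathbf A$ is not clone-stable.

*Suppose that $\varphi$ exists.* Put $y_c=\varphi(c)/\sum_{c'}\varphi(c')$ for $c\in C$, so that $|y_u-y_v|\ge1/r$ on every edge. Put $y_t=y_h=\varepsilon$, and let the other coordinates be 0. Then $\mathbf w=\mathbf{Ay}$ satisfies
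$$w_s=2+\delta+4\varepsilon,\qquad 2-\delta<w_t<w_s,\qquad w_f=1+2\varepsilon,$$
$$w_e=2+y_u-y_v+2\varepsilon,\qquad w_g,\,w_h,\,w_c\ge5 .$$
Let $S$ consist of $s$, $f$ and the edges with $y_u<y_v$, and let $T$ be its complement.

Every element of $S\setminus\{s\}$ has weight less than $2-\delta$. Every element of $T\setminus\{t\}$ has weight greater than $w_s$. Moreover $w_s<3w_t=a_{st}w_t$, and $a_{ki}\ge1$ for all $k\in S$, $i\in T$. Hence (1) holds, and $\mathbf A$ is not clone-stable by Lemma 1.

*Suppose that $\mathbf A$ is not clone-stable.* Take $\mathbf y>\mathbf 0$ and a separating partition $(S,T)$ for $\mathbf w=\mathbf{Ay}$, normalized so that $\sum_{c\in C}y_c=1$.

If row $k$ of $\mathbf A$ is at least $a_{ki}$ times row $i$, then $k\to i$ is an arc of $G(\mathbf A,\mathbf w)$. Comparing rows in the table gives the arcs
$$t\to h\to c\to g\to s\quad(c\in C),\qquad e\to f\to s\quad(e\in E).$$
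No arc leaves $S$, and $s$ is reachable from every alternative, so $s\in S$. If also $t\in S$, then $T\subseteq E\cup\{f\}$. All entries of $\mathbf A[T]$ would then equal 1, contrary to Lemmas 3 and 4. Hence $t\in T$.

Let $e=(u,v)$ be an edge. By (1), $w_e>w_s$ if $e\in T$, and $w_e<w_t$ if $e\in S$. In every column $j\notin C$ we have $a_{tj}\le a_{ej}\le a_{sj}$. Therefore
$$w_e-w_s\le y_u-y_v-\delta,\qquad w_t-w_e\le y_v-y_u-\delta .$$
In both cases $|y_u-y_v|>\delta$.

Let $\mu>\delta$ be the least of these differences over all edges. Then $\varphi(c)=\lfloor y_c/\mu\rfloor$ is a proper colouring, and its sum is at most $1/\mu<r+1$. ∎

## 5 Numerical examples

**Example 1.** One clone can destroy efficiency at a modest level of inconsistency. Let
$$\mathbf A=\begin{pmatrix}1&3&2&4\\1/3&1&3&2\\1/2&1/3&1&1\\1/4&1/2&1&1\end{pmatrix}.$$
Its principal eigenvalue is approximately $4.199$, with eigenvector $\mathbf w\approx(3.956,\ 2.117,\ 1.151,\ 1)^\top$. The digraph $G(\mathbf A,\mathbf w)$ contains the cycle $1\to3\to2\to4\to1$, so $\mathbf w$ is efficient.

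However, $\tau_{412}=\tau_{423}=3/2$ and $\tau_{431}=2$. Thus alternative 4 is the hub of a wheel, and $\det\mathbf A=7/36>0$. By Corollary 1, some cloning makes the eigenvector inefficient.

Duplicating alternative 2 is enough. In the order $1,2,2',3,4$, the new eigenvector is approximately $(4.378,\ 2.066,\ 2.066,\ 1.077,\ 1)^\top$. Now $w_i/w_4>a_{i4}$ for every $i\ne4$, so no arc leaves alternative 4.

**Example 2.** Theorem 3 covers matrices to which the Hamiltonian cycle condition of [10] does not apply. Let $n=6$ and
$$a_{21}=a_{32}=a_{13}=a_{45}=a_{56}=a_{64}=a_{14}=a_{25}=a_{36}=2,$$
with the reciprocals in the transposed positions and 1 elsewhere. The arcs of $D_1$ are
$$3\to2,\quad3\to5,\quad3\to6,\quad4\to2,\quad4\to5,\quad5\to6,\quad6\to2 .$$
So $D_1$ is acyclic, and its only sink is 2. The permutation $(123)(456)$ preserves the matrix, and $(14)(25)(36)$ transposes it. Hence the matrix is wheel-free and strongly stable.

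An arc $k\to i$ belongs to the digraphs of all columns exactly when $i$ is a sink of $D_k$. No such arc leaves $\{1,2,3\}$, so the columns share no Hamiltonian cycle.

## 6 Conclusions and open questions

The efficiency of the eigenvector of a simple perturbed PCM is an instance of a general fact: an inefficient eigenvector requires a wheel. Theorem 2 characterizes the matrices for which efficiency survives cloning and deletion. When no triad is consistent, the signs of the $4\times4$ principal minors decide the matter. In general, Theorem 4 places the boundary between the tractable and the hard case at triad ratio 2. Theorem 5 shows that the characterizations of efficient column cones in [12] have no polynomially checkable extension to all PCMs, unless $\mathrm P=\mathrm{NP}$.

These results do not characterize the efficiency of the eigenvector of a single matrix, the problem posed in [1]. As Example 1 shows, a matrix with a wheel may still have an efficient eigenvector.

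Three further questions remain open. Which PCMs keep an efficient eigenvector under deletion alone? Is clone-stability still hard when no triad is consistent? How many clones are needed to make the eigenvector of an unstable matrix inefficient?
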